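\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rs}{r_{\mathrm{SSS}}}
\newcommand{\rg}{r_{\mathrm{GLR}}}
\newcommand{\ro}{r_{\mathrm{opt}}}

\title{When Is the Spectral Scan Statistic Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral scan statistic is a convex relaxation of the generalized likelihood ratio (GLR) statistic for detecting a change in mean across a sparse cut of a graph. We ask how much power the relaxation gives up. For every connected weighted graph and every set of signals, we give a necessary and sufficient condition for the statistic to distinguish those signals from a constant. The condition is stated through the resolvent of the Laplacian, and it implies that the square root of the previously known sufficient signal-to-noise ratio is already enough. We then find the critical signal-to-noise ratio, up to constants, on balanced binary trees, lattices and Kronecker graphs. On the $d$-dimensional lattice, with cut sparsity tending to zero, the spectral scan statistic attains the minimax rate if and only if $d=3$. On balanced binary trees its rate is never worse than that of the GLR statistic it relaxes, and can be polynomially better.
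\end{abstract}

\section{Introduction}

This article is about testing whether noisy measurements on the $n$ vertices of a graph have a common mean, against the alternative that the mean jumps across a cut of sparsity at most $\rho$. The GLR statistic for this problem is a maximum over all such cuts. \citet{SRS12} relaxed the set of cuts to the intersection of a ball with an ellipsoid defined by the Laplacian, and called the result the spectral scan statistic (SSS). They proved that it succeeds when the signal-to-noise ratio (SNR) is of larger order than
\begin{equation}\label{eq:old}
\Big(\sum_{i\ge2}\min\{1,\rho/\lambda_i\}\Big)^{1/2},
\end{equation}
where $\lambda_i$ are the eigenvalues of the Laplacian.

Later work treated the SSS as a lossy substitute for the GLR statistic and designed replacements for it. There is good reason to expect a loss. On a lattice, a cut of sparsity $\rho$ has features of width at least about $1/\rho$, so much of its energy lies at eigenvalues $O(\rho^2)$. The relaxation admits all eigenvectors with eigenvalues up to $\rho$. This is the quadratic gap in Cheeger's inequality. But \eqref{eq:old} is only a sufficient condition, and it appears that nobody has asked which signals the SSS actually detects.

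We answer this question on every graph. The SSS behaves like a low-pass filter whose bandwidth is selected by the noise, and this bandwidth can be far below $\rho$. On the cubic lattice it is of order $\rho^2$, which cancels the Cheeger gap. In lower dimensions the filter is too wide, and in higher dimensions it collects too much high-frequency noise.

{\bf Contributions.} (1) We characterize the signals detected by the SSS, with constants that depend on neither the graph nor $\rho$ (Theorem~\ref{thm:main}). In particular, the exponent $1/2$ in \eqref{eq:old} can always be replaced by $1/4$. (2) We compute the critical SNR of the SSS on lattices of every dimension and show that, as $\rho\to0$, it matches the minimax rate only in dimension three (Theorem~\ref{thm:lattice}). For macroscopic cuts of the cubic lattice any diverging SNR is enough, whereas \eqref{eq:old} is of order $n^{1/3}$. (3) We compute the critical SNR on balanced binary trees and Kronecker graphs. On the tree we also compute that of the GLR statistic. It is the square of the minimax rate, which the SSS attains up to a factor $(\log n)^{1/4}$ (Theorem~\ref{thm:tree}).

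{\bf Related Work.} The closest work is \citet{SRS16}. They observed that \eqref{eq:old} can exceed $n^{1/4}$, the SNR needed by the energy test that ignores the graph. They introduced the graph Fourier scan statistic, a fixed quadratic form whose guarantee is $(\sum_{i\ge2}\min\{1,\rho^2/\lambda_i^2\})^{1/4}$. In the cubic lattice example this is of order $n^{1/8}$. Their quadratic form is within a factor of two of the SSS, but such a comparison says little about power, which depends on fluctuations. \citet{SKS13} proposed a different relaxation for clusters of bounded cut size, motivated in part by the performance of the SSS on lattices. These papers give sufficient conditions for their scan statistics and lower bounds that apply to all tests. Neither gives a necessary condition specific to the SSS or to the GLR statistic.

Scan tests are near-optimal for many geometric classes of clusters \citep{ACD11}, although simpler tests can beat them on rich classes \citep{ABDL10}. \citet{WWG19} determined the testing radius of the GLR test for convex cones and found examples where it is suboptimal. Our aim is similar, but the feasible set of the SSS is in general not the intersection of a convex cone with a ball, and our criterion applies to each signal separately. Reducing a constrained random optimization problem to one Lagrange multiplier is standard for spherical spin models \citep{FL14}, and the length scale $\rho^{-1/(4-d)}$ that we find is of the kind predicted for random field systems by \citet{IM75}. Our changes of measure use Ingster's second moment method \citep{IS03}.

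\subsection{Problem Setup}

We use the model of \citet{SRS12}. Let $G=(V,E)$ be a connected graph with positive edge weights, $n\ge2$ vertices and combinatorial Laplacian $L$. We observe $y\sim N(\beta,\sigma^2I_n)$ with $\sigma$ known. For $\emptyset\ne C\subsetneq V$ let $|\partial C|$ be the total weight of the edges between $C$ and $\bar C=V\setminus C$, and put
\[
\tilde\one_C=\one_C-\frac{|C|}{n}\one,\qquad x_C=\frac{\tilde\one_C}{\|\tilde\one_C\|},\qquad
\Ccal(\rho)=\Big\{C:\ x_C^\top Lx_C=\frac{n|\partial C|}{|C||\bar C|}\le\rho\Big\}.
\]
Here $\|\tilde\one_C\|^2=|C||\bar C|/n$, and $x_C^\top Lx_C$ is the \emph{sparsity} of $C$. The hypotheses are
\[
H_0:\ \beta=\mu\one\qquad\text{and}\qquad H_1:\ \beta=\mu\one+a\,x_C,\quad |a|\ge\eta,\quad C\in\Ccal(\rho),
\]
with $\mu\in\RR$ unknown. The SNR is $\eta/\sigma$. The GLR statistic and the SSS are
\[
\hat g=\max_{C\in\Ccal(\rho)}(x_C^\top y)^2,\qquad
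\hat s=\max\big\{(x^\top y)^2:\ x^\top\one=0,\ \|x\|\le1,\ x^\top Lx\le\rho\big\}.
\]
Neither depends on $\mu$. In asymptotic statements $G$, $\rho$, $\eta$ and $\sigma$ may all vary with $n$.

\begin{definition}
A statistic $S$ {\bf distinguishes} $H_0$ from a set of signals $\Theta$ if, for some sequence of thresholds $\tau$,
\[
\sup_{\beta\in H_0}\PP_\beta\{S>\tau\}+\sup_{\beta\in\Theta}\PP_\beta\{S\le\tau\}\to0.
\]
A sequence $r$ is a {\bf critical SNR} for $S$ if $S$ distinguishes $H_0$ from $H_1$ whenever $\eta/\sigma=\omega(r)$, and fails to do so whenever $\eta/\sigma=o(r)$. We write $\rs$ and $\rg$ for the critical SNRs of $\hat s$ and $\hat g$. The minimax rate $\ro$ is defined in the same way, with all tests allowed.
\end{definition}

Since the threshold is arbitrary, our negative results cannot be repaired by better calibration.

{\bf Notation.} The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $u_i$, and $L^+$ is the pseudoinverse. Sums over eigenvalues always omit $i=1$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $\rho$. In all proofs we take $\sigma=1$.

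\section{Methods}

We first write the SSS as the lower envelope of a family of resolvent filters. For $\kappa\in[0,\infty]$ let
\[
w_i(\kappa)=\frac{\kappa+\rho}{\kappa+\lambda_i},\qquad Q_\kappa(x)=\sum_iw_i(\kappa)(u_i^\top x)^2,
\]
with $w_i(\infty)=1$. In the variable $s=\kappa/(\kappa+\rho)\in[0,1]$ we have
\begin{equation}\label{eq:s}
1/w_i=s+(1-s)\lambda_i/\rho,
\end{equation}
so each $w_i$ is a convex function of $s$. The following is an instance of Lagrangian duality.

\begin{lemma}\label{lem:dual}
$\hat s=\min_{\kappa\in[0,\infty]}Q_\kappa(y)$.
\end{lemma}

Under $H_0$ the mean of $Q_\kappa(y/\sigma)$ is $m(\kappa)=\sum_iw_i(\kappa)$. Let $\kappa_*$ minimize $m$ on $[0,\infty]$, and define
\[
m_*=m(\kappa_*),\qquad \psi(\kappa)=m(\kappa)-m_*,\qquad w_i^*=w_i(\kappa_*),\qquad D=\Big(\sum_i(w_i^*)^2\Big)^{1/2}.
\]
A signal may move the minimizer in Lemma~\ref{lem:dual} away from $\kappa_*$, at an average cost $\psi$. We therefore measure its strength by
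\[
\Gamma(\beta)=\min_{\kappa\in[0,\infty]}\big\{\psi(\kappa)+Q_\kappa(\beta/\sigma)\big\}.
\]
These quantities are deterministic, and computing them from the eigendecomposition takes only convex minimization in one variable. The next lemma limits how far the weights can move at a given cost. It is what allows us to make no assumption on the spectrum.

\begin{lemma}\label{lem:weights}
We have $D^2\le m_*$. Moreover, for any $\kappa$, writing $w_i=w_i(\kappa)$ and $\Delta_i=w_i-w_i^*$,
\begin{enumerate}
\item[(a)] $\sum_i\Delta_iw_i^*/w_i\ge0$ and $\sum_i\Delta_i^2/w_i\le\psi(\kappa)$;
\item[(b)] $\max_iw_i\le2D+\psi(\kappa)$;
\item[(c)] $\sum_{i:\,w_i\le\gamma w_i^*}w_i^*\le4\gamma\psi(\kappa)$ for $0<\gamma\le1/2$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in the appendix.

\section{Theoretical Analysis}

Our main result says that the SSS detects a signal precisely when $\Gamma(\beta)$ is large compared with $D$.

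\begin{theorem}\label{thm:main}
There are universal positive functions $K_0(T,\epsilon)$ and $c_0(K)$ such that the following hold for every $G$, every $\rho>0$, every $\beta\in\RR^V$ and all $T,\epsilon,K>0$.
\begin{enumerate}
\item[(a)] $\PP_0\{|\hat s/\sigma^2-m_*|>TD\}\le32/T^2$.
\item[(b)] If $\Gamma(\beta)\ge K_0(T,\epsilon)D$, then $\PP_\beta\{\hat s/\sigma^2>m_*+TD\}\ge1-\epsilon$.
\item[(c)] If $\Gamma(\beta)\le KD$, then $\PP_0\{\hat s>\tau\}+\PP_\beta\{\hat s\le\tau\}\ge c_0(K)$ for every $\tau$.
\end{enumerate}
Consequently, $\hat s$ distinguishes $H_0$ from $\Theta$ if and only if $\inf_{\beta\in\Theta}\Gamma(\beta)/D\to\infty$.
\end{theorem}

\begin{proof}
Let $\xi_i$ be independent standard normal variables, and put
\[
X(\kappa)=\sum_iw_i(\kappa)\xi_i^2,\qquad M=\max_k\Big|\sum_{i\le k}w_i^*(\xi_i^2-1)\Big|.
\]
Then $|X(\kappa_*)-m_*|\le M$, and Kolmogorov's maximal inequality gives $\PP\{M>AD\}\le2/A^2$. The following lemma, proved in the appendix, controls the other values of $\kappa$.

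\begin{lemma}\label{lem:noise}
For all $\kappa$ simultaneously, $X(\kappa)\ge X(\kappa_*)-3M$. For each fixed $\kappa$ and $\theta\in(0,1)$, with probability at least $1-2\sqrt\theta$,
\[
X(\kappa)\ge X(\kappa_*)-3M+\theta\psi(\kappa).
\]
\end{lemma}

(a) Under $H_0$, $\hat s$ has the law of $\min_\kappa X(\kappa)$, which lies in $[m_*-4M,\,m_*+M]$.

(b) Let $b_i=u_i^\top\beta$. The noncentral chi-squared variable $(u_i^\top y)^2$ has the law of $\xi_i^2+Y_i$, where $Y_i$ is an independent $\chi^2_{2N_i}$ variable and $N_i$ is Poisson with mean $b_i^2/2$. Thus $Y_i\ge0$, $\EE Y_i=b_i^2$ and $\operatorname{Var}Y_i=4b_i^2$. It follows that $\hat s$ has the law of
\[
\min_\kappa\{X(\kappa)+Y(\kappa)\},\qquad Y(\kappa)=\sum_iw_i(\kappa)Y_i,
\]
with independent $Y_i$. Take $A>0$ and $\theta\in(0,1)$, set $R=(T+4A+1)/\theta$, and take $U\ge2(T+4A+1)$. Suppose that $\Gamma(\beta)\ge(R+2U)D$. By convexity in $s$, the set $I=\{\kappa:\psi(\kappa)\le RD\}$ is a closed interval containing $\kappa_*$.

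\emph{Outside $I$ the noise alone is large.} With probability at least $1-2/A^2-4\sqrt\theta$, we have $M\le AD$ and
\[
X(\kappa')\ge X(\kappa_*)+(T+A+1)D\ge m_*+(T+1)D
\]
at each endpoint $\kappa'$ of $I$ with $\psi(\kappa')=RD$. If $\kappa\notin I$, such an endpoint lies between $\kappa_*$ and $\kappa$. Convexity of $X$ in $s$ then gives $X(\kappa)\ge X(\kappa')\ge m_*+(T+1)D$.

\emph{Inside $I$ the signal is large.} For $\kappa\in I$ we have $Q_\kappa(\beta)\ge2UD$. Split $Q=Q^-+Q^+$ and $Y=Y^-+Y^+$ according to whether $\lambda_i\le\rho$ or $\lambda_i>\rho$. The weights in the first group are nonincreasing in $\kappa$, and those in the second are increasing. The closed sets $I^\pm=\{\kappa\in I:Q^\pm_\kappa(\beta)\ge UD\}$ cover $I$. Ignoring either set if it is empty, put $\kappa^-=\max I^-$ and $\kappa^+=\min I^+$. Then $Y(\kappa)\ge Y^\pm(\kappa^\pm)$ for all $\kappa\in I^\pm$.

The variable $Y^\pm(\kappa^\pm)$ has a mean $v\ge UD$, and its variance is at most $4(R+2)Dv$ by Lemma~\ref{lem:weights}(b). By Chebyshev's inequality, $Y\ge UD/2$ throughout $I$ with probability at least $1-32(R+2)/U$. If also $M\le AD$, then on $I$
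\[
X+Y\ge m_*-4AD+UD/2\ge m_*+(T+1)D.
\]
The total failure probability is at most $2/A^2+4\sqrt\theta+32(R+2)/U$. Choose $A$, $\theta$ and then $U$ to make it at most $\epsilon$, and set $K_0(T,\epsilon)=R+2U$.

(c) Let $\kappa$ attain the minimum in $\Gamma(\beta)$, so that $\psi(\kappa)\le KD$ and $Q_\kappa(\beta)\le KD$. By Lemma~\ref{lem:weights}, $\max_iw_i\le(K+2)D$ and $\sum_i\Delta_i^2\le K(K+2)D^2$. Hence $\sum_iw_i^2\le(K+2)^2D^2$. So $Q_\kappa(y)$ has mean $m_*+\Gamma(\beta)$ and variance
\[
2\sum_iw_i^2+4\sum_iw_i^2b_i^2\le6(K+2)^2D^2.
\]
Put $T=5K+8$. Since $\hat s\le Q_\kappa(y)$, Chebyshev's inequality gives $\PP_\beta\{\hat s\le m_*+TD\}\ge1/2$. This settles all thresholds $\tau\ge m_*+TD$. For smaller thresholds it suffices to bound from below the null probability of $\mathcal A=\{\hat s>m_*+TD\}$.

We do so by applying (b) to an auxiliary signal. Let $K'=K_0(T,1/2)\ge1$ and $B=16K'^2$, and let
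\[
\beta'=\sum_i\pm(Bw_i^*/D)^{1/2}u_i
\]
with arbitrary signs. Suppose that $\psi(\kappa)\le K'D$, and put $\gamma=1/(8K')$. By Lemma~\ref{lem:weights}(c), the indices with $w_i(\kappa)\le\gamma w_i^*$ have $\sum w_i^*\le D/2$, so they contribute at most $D^2/4$ to $D^2$. Therefore
\[
Q_\kappa(\beta')=\frac BD\sum_iw_i(\kappa)w_i^*\ge\frac34B\gamma D\ge K'D.
\]
This shows that $\Gamma(\beta')\ge K'D$, and (b) gives $\PP_{\beta'}(\mathcal A)\ge1/2$. Now average over independent uniform signs. The likelihood ratio of the resulting mixture with respect to $\PP_0$ has second moment $\prod_i\cosh(Bw_i^*/D)\le\exp(B^2/2)$. By the Cauchy--Schwarz inequality, $\PP_0(\mathcal A)\ge\frac14\exp(-B^2/2)$, and we take this value for $c_0(K)$.

For the last assertion, sufficiency follows from (a) and (b) by letting $T\to\infty$ and $\epsilon\to0$ slowly. Necessity follows from (c) along a subsequence.
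\end{proof}

A first consequence is that \eqref{eq:old} can be replaced by its square root on every graph, and that the SSS always meets the $n^{1/4}$ guarantee of the energy test.

\begin{corollary}
The SSS distinguishes $H_0$ from $H_1$ if $\eta/\sigma=\omega(\sqrt D)$, and in particular if
\[
\frac\eta\sigma=\omega\Big(\min\Big\{n,\ \sum_i\min\{1,\rho/\lambda_i\}\Big\}^{1/4}\Big).
\]
\end{corollary}

\begin{proof}
For $C\in\Ccal(\rho)$ the vector $x_C$ is feasible for the SSS. Lemma~\ref{lem:dual} with $y=x_C$ therefore gives $Q_\kappa(x_C)\ge1$ for all $\kappa$, so $\Gamma\ge\eta^2$ on $H_1$. Also $D^2\le m_*$, while $m(\infty)=n-1$ and $m(\rho)\le2\sum_i\min\{1,\rho/\lambda_i\}$.
\end{proof}

The true rate can be much smaller, because $w_i^*$ may be large at the frequencies occupied by cuts. To evaluate it we use two conditions. The first fixes the spectral dimension $d>0$ of the graph. The second fixes the frequency $\phi$ of the most finely divided cuts in $\Ccal(\rho)$.
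\begin{enumerate}
\item[(W)] $\lambda_i\asymp(i/n)^{2/d}$ uniformly in $2\le i\le n$, and $\tr L\ge2(n-1)$.
\item[(F)] $\rho^2\le\phi\le\rho\le1$, and for a constant $A\ge1$,
\[
\sum_{i:\,\lambda_i\le A\phi}(u_i^\top x_C)^2\ge\frac12\ \text{ for every }C\in\Ccal(\rho),\qquad
x_C^\top L^+x_C\le\frac A\phi\ \text{ for some }C\in\Ccal(\rho).
\]
\end{enumerate}
The trace condition holds for every connected unweighted graph. Note that (F) forces $\lambda_2\le A\phi$.

\begin{theorem}\label{thm:dim}
Assume (W) and (F). If $d<4$, then
\[
\rs^4\asymp n\,\nu^{d/2-2}(\nu+\phi)^2,\qquad\text{where}\quad
\nu=n^{-2/d}+\begin{cases}\rho,&d<2,\\ \rho/\log(2/\rho),&d=2,\\ \rho^{2/(4-d)},&2<d<4.\end{cases}
\]
If $d=4$, then $\rs^4\asymp n\phi^2\min\{1/\rho,\log n\}$. If $d>4$, then $\rs^4\asymp n\phi^2$.
\end{theorem}

The proof is in the appendix. It shows that $\nu\asymp\kappa_*+\lambda_2$, so $\nu$ is the bandwidth selected by the noise. For comparison we record minimax bounds, which follow from standard arguments. The lower bound is a variant of Theorem~2(b) of \citet{SRS16} that allows blocks of unequal size.

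\begin{proposition}\label{prop:minimax}
(a) Under (W) and (F), some test distinguishes $H_0$ from $H_1$ if $\eta/\sigma=\omega((n\phi^{d/2})^{1/4})$.

(b) Suppose that $\Ccal(\rho)\neq\emptyset$, and that $V$ has a partition into blocks of size at most $n/k$ in which the edges between blocks have total weight at most $3\rho n/16$. Then no test distinguishes $H_0$ from $H_1$ if $\eta/\sigma=o(k^{1/4})$.
\end{proposition}

When these bounds match and $d<4$, we get $(\rs/\ro)^4\asymp\max\{(\nu/\phi)^{d/2},(\phi/\nu)^{2-d/2}\}$. The SSS is then rate optimal exactly when its bandwidth $\nu$ has the same order as the frequency $\phi$ of the cuts.

\section{Specific Graph Models}

We now treat the three families studied by \citet{SRS12}. Proofs are in the appendix.

\subsection{Balanced Binary Trees}

The balanced binary tree satisfies (W) and (F) with $d=2$ and $\phi=\rho$. Here we can also analyze the GLR statistic, and so compare the relaxation with the statistic it relaxes.

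\begin{theorem}\label{thm:tree}
On the balanced binary tree with $n=2^{\ell+1}-1$ vertices, for $6/n\le\rho\le1$,
\[
\ro\asymp(n\rho)^{1/4},\qquad
\rs\asymp\big(n\rho\,\min\{n\rho,\log(2/\rho)\}\big)^{1/4},\qquad
\rg\asymp(n\rho)^{1/2}.
\]
\end{theorem}

Thus $\rs\lesssim\rg$ throughout this range, and $\rs=o(\rg)$ as soon as $n\rho=\omega(\log n)$. For $\rho\asymp n^{-\alpha}$ with $0<\alpha<1$, the SSS has critical SNR $n^{(1-\alpha)/4}(\log n)^{1/4}$. The earlier guarantee was $n^{(1-\alpha)/2}\log n$.

The GLR statistic fails because under noise its maximum is attained by large sets, which are nearly orthogonal to a signal carried by one small subtree. The SSS does not have this weakness, since $Q_\kappa(x_C)\ge1$ for sets $C\in\Ccal(\rho)$ of every size.

\subsection{Lattice}

Let $G$ be the periodic lattice $(\mathbb Z/p\mathbb Z)^d$ with $d$ fixed and $n=p^d$. It satisfies (W) with the same $d$, and (F) with $\phi=\rho^2$. The smallest sparsity of a cut is of order $1/p$.

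\begin{theorem}\label{thm:lattice}
On the lattice, for $10/p\le\rho\le1$, we have $\ro^4\asymp n\rho^d$ and
\[
\rs^4\asymp\begin{cases}
n\rho^{1/2},&d=1,\\
n\rho/\log(2/\rho),&d=2,\\
n\rho^3,&d=3,\\
n\rho^4\min\{1/\rho,\log n\},&d=4,\\
n\rho^4,&d\ge5.
\end{cases}
\]
In particular, the SSS is minimax rate optimal over this whole range when $d=3$. In every other dimension, $\rs/\ro\to\infty$ whenever $\rho\to0$.
\end{theorem}

Dimension three is singled out by the equation $\rho^{2/(4-d)}=\rho^2$. In the example of \citet{SRS12}, where $d=2$ and $\rho\asymp n^{-1/2}$, the critical SNR is $n^{1/8}(\log n)^{-1/4}$. The earlier guarantee was $n^{3/8}$. For $d=3$ and $\rho\asymp n^{-1/3}$ the critical SNR is $1$, the same as for a test that is told the cut in advance.

\subsection{Kronecker Graphs}

Fix a connected unweighted graph $H$ on $p\ge2$ vertices. The multiscale Kronecker graph of \citet{SRS12} is a weighted Cartesian power of $H$. Its vertex set is $[p]^\ell$, so $n=p^\ell$. Two vertices are joined, with weight $p^{j-\ell}$, if they differ only in coordinate $j$ and their $j$th coordinates are adjacent in $H$.

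\begin{corollary}\label{cor:kron}
On this graph, for $p^2/n\le\rho\le1$ and with constants depending on $H$,
\[
\ro\asymp(n\rho)^{1/4},\qquad\rs\asymp\big(n\rho\,\min\{n\rho,\log(2/\rho)\}\big)^{1/4}.
\]
\end{corollary}

\section{Discussion}

The ratio $\Gamma(\beta)/D$ decides, on any graph, whether the spectral scan statistic detects $\beta$. The examples show that the looseness of a relaxation is a poor guide to its power. The relaxed test can beat the exact one, as on the tree, and it can be minimax optimal despite the Cheeger gap, as on the cubic lattice.

In all our examples the low-pass test of Proposition~\ref{prop:minimax} is also rate optimal, but it must be given $\phi$. That is geometric information: the square lattice and the tree both have $\lambda_i\asymp i/n$, yet $\phi=\rho^2$ for one and $\phi=\rho$ for the other. Our rates hold up to constant factors. We have not determined sharp constants, nor the critical SNR of the GLR statistic on lattices.

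\section{Appendix}

\subsection{Proofs in Section 2}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $z_i=u_i^\top y$. The case $z=0$ is trivial, so assume $z\ne0$. In eigenvector coordinates the constraints are $q_0(x):=\sum_i\lambda_ix_i^2/\rho\le1$ and $q_1(x):=\sum_ix_i^2\le1$. By \eqref{eq:s}, a feasible $x$ satisfies $\sum_ix_i^2/w_i=sq_1(x)+(1-s)q_0(x)\le1$. The Cauchy--Schwarz inequality gives $\hat s\le Q_\kappa(y)$ for every $\kappa$.

Conversely, let $s$ minimize $Q=\sum_iw_iz_i^2$ and put $x_i=w_iz_i/\sqrt Q$. Then
\[
(x^\top z)^2=Q,\qquad sq_1(x)+(1-s)q_0(x)=1,\qquad \frac{dQ}{ds}=Q\,\big(q_0(x)-q_1(x)\big).
\]
If $0<s<1$, the derivative vanishes and $q_0=q_1=1$. If $s=0$, it is nonnegative and $q_1\le q_0=1$. If $s=1$, it is nonpositive and $q_0\le q_1=1$. In each case $x$ is feasible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Take all $z_i=1$ in the preceding proof. The feasible vector is then $w^*/\sqrt{m_*}$, so $D^2\le m_*$.

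Let $s$ and $s_*$ correspond to $\kappa$ and $\kappa_*$. By \eqref{eq:s} and the minimality of $s_*$,
\[
\sum_i\frac{\Delta_iw_i^*}{w_i}=\sum_i(w_i^*)^2\Big(\frac1{w_i^*}-\frac1{w_i}\Big)=(s-s_*)\frac{dm}{ds}(s_*)\ge0.
\]
Since $\Delta_i=\Delta_iw_i^*/w_i+\Delta_i^2/w_i$ and $\sum_i\Delta_i=\psi(\kappa)$, this proves (a). Part (b) follows from $\Delta_i^2/w_i\ge w_i-2w_i^*$ and $w_i^*\le D$. Part (c) follows because $\Delta_i^2/w_i\ge w_i^*/(4\gamma)$ when $w_i\le\gamma w_i^*$.
\end{proof}

\subsection{Proofs in Section 3}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Write $\Delta_i=f_i+h_i$, where $f_i=\Delta_iw_i^*/\max\{w_i,w_i^*\}$. Then $h_i\ge0$. Also $f_i\ge\Delta_iw_i^*/w_i$, so $\sum_if_i\ge0$ by Lemma~\ref{lem:weights}(a).

The ratio $t_i=w_i/w_i^*$ is monotone in $i$, being a quotient of two positive affine functions of $\lambda_i$. Hence $f_i/w_i^*=(t_i-1)/\max\{t_i,1\}$ is a monotone sequence in $[-1,1]$. Summation by parts gives $|\sum_if_i(\xi_i^2-1)|\le3M$. Therefore
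\[
X(\kappa)-X(\kappa_*)\ge-3M+\sum_if_i+\sum_ih_i\xi_i^2,
\]
which proves the first claim. Let $h=\sum_ih_i$. Since $\sum_if_i+\theta h\ge\theta\psi(\kappa)$, it remains to note that, if $h>0$,
\[
\PP\Big\{\sum_ih_i\xi_i^2<\theta h\Big\}\le e^{1/2}\,\EE\exp\Big(-\sum_i\frac{h_i\xi_i^2}{2\theta h}\Big)
=e^{1/2}\prod_i\Big(1+\frac{h_i}{\theta h}\Big)^{-1/2}\le e^{1/2}\Big(1+\frac1\theta\Big)^{-1/2}\le2\sqrt\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Let $S_0(\kappa)=\sum_i(\kappa+\lambda_i)^{-2}$ and $S_1(\kappa)=\sum_i\lambda_i(\kappa+\lambda_i)^{-2}$, so that $m'(\kappa)=S_1-\rho S_0$.

\emph{Step 1: locating $\kappa_*$.} For $\kappa\ge3\lambda_n$ we have $S_1\ge9\tr L/(16\kappa^2)>(n-1)/\kappa^2\ge\rho S_0$. Hence $\kappa_*\le\Lambda:=\max\{1,3\lambda_n\}\asymp1$, and
\begin{equation}\label{eq:foc}
S_1(\kappa_*)\ge\rho S_0(\kappa_*),\qquad\text{with equality if }\kappa_*>0.
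\end{equation}
For $\kappa\in[0,\Lambda]$ put $t=\kappa+n^{-2/d}$. By (W), $S_j(\kappa)\asymp n\int_0^1v^{2j/d}(t+v^{2/d})^{-2}\,dv$ for $j=0,1$. That is,
\[
\frac{S_0}n\asymp\begin{cases}t^{d/2-2},&d<4,\\ \log(2+1/t),&d=4,\\ 1,&d>4,\end{cases}
\qquad
\frac{S_1}n\asymp\begin{cases}t^{d/2-1},&d<2,\\ \log(2+1/t),&d=2,\\ 1,&d>2.\end{cases}
\]

Suppose that $d<4$. Then $S_1/S_0$ is of order $t$, $t\log(2+1/t)$ or $t^{2-d/2}$ in the three cases that define $\nu$. By \eqref{eq:foc}, either this ratio equals $\rho$ at $\kappa_*$, or $\kappa_*=0$ and the ratio is at least $\rho$. In both cases $\kappa_*+\lambda_2\asymp\nu$.

Suppose that $d\ge4$. Then $S_1\asymp n$ and $S_0\lesssim n\kappa^{-1/2}$ on $(0,\Lambda]$. So there are constants $B,c>0$ such that
\begin{equation}\label{eq:slope}
m'(\kappa)\ge cn\quad\text{for }B\rho^2\le\kappa\le\Lambda,\qquad\text{and hence}\qquad\kappa_*\le B\rho^2\le B\phi.
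\end{equation}
Since $S_0$ is decreasing, \eqref{eq:foc} also gives $S_0(\kappa_*)\asymp\min\{S_0(0),n/\rho\}$.

Define $r$ by $r^4=(\kappa_*+\phi)^2S_0(\kappa_*)$. These estimates and $\lambda_2\le A\phi$ show that $r^4$ has the order stated in the theorem, for every $d$. It remains to prove that $r$ is a critical SNR.

\emph{Step 2: necessity.} Let $W(\kappa)=(\kappa+\rho)/(\kappa+\phi)$, which is nonincreasing. Note that $D=r^2W(\kappa_*)$. The cut in the second part of (F) satisfies
\[
\Gamma(\eta x_C)\le\eta^2Q_{\kappa_*}(x_C)\le\eta^2(\kappa_*+\rho)\min\{1/\kappa_*,A/\phi\}\le2A\eta^2W(\kappa_*)=2A(\eta/r)^2D.
\]
By Theorem~\ref{thm:main}, the SSS fails unless $\eta/r\to\infty$.

\emph{Step 3: sufficiency.} The first part of (F) gives $Q_\kappa(x_C)\ge W(\kappa)/(2A)$ for all $\kappa$ and all $C\in\Ccal(\rho)$. We claim that for each $R\ge1$ there is a constant $c_R>0$ such that
\begin{equation}\label{eq:claim}
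\psi(\kappa)\le RD\quad\Longrightarrow\quad W(\kappa)\ge c_RW(\kappa_*).
\end{equation}
Given the claim, $\Gamma/D\ge\min\{R,\,c_R(\eta/r)^2/(2A)\}$ on $H_1$ for every $R$, and Theorem~\ref{thm:main} completes the proof. In proving \eqref{eq:claim} we may assume that $\kappa>\kappa_*$.

Let $d<4$. The set $J=\{i\ge2:\lambda_i\le\kappa_*+\lambda_2\}$ is nonempty, and (W) gives $|J|\gtrsim n\nu^{d/2}$. Thus, for a constant $c_1\in(0,1)$,
\[
\sum_{i\in J}w_i^*\ge\sqrt{|J|}\,\frac{\kappa_*+\rho}{2\kappa_*+\lambda_2}\ge c_1D.
\]
By Lemma~\ref{lem:weights}(c) with $\gamma=c_1/(8R)$, some $i\in J$ has $w_i(\kappa)>\gamma w_i^*$. For this index, $\kappa_*+\lambda_i\le2A(\kappa_*+\phi)$. The function
\[
F(v)=\frac{\kappa+\rho}{\kappa_*+\rho}\cdot\frac v{v+\kappa-\kappa_*},
\]
read as $v/(\kappa_*+\rho)$ if $\kappa=\infty$, is increasing and concave with $F(0)=0$. Therefore
\[
\frac{W(\kappa)}{W(\kappa_*)}=F(\kappa_*+\phi)\ge\frac{F(\kappa_*+\lambda_i)}{2A}=\frac{w_i(\kappa)}{2Aw_i^*}\ge\frac\gamma{2A}.
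\]

Let $d\ge4$. Then $D\lesssim\rho\sqrt{n\log n}\le\sqrt{n\phi\log n}\lesssim n\phi$, because $n\phi\gtrsim n\lambda_2\gtrsim\sqrt n$. Put $\kappa'=\min\{\kappa,1\}$. Since $\psi$ is nondecreasing beyond $\kappa_*$, \eqref{eq:slope} gives $RD\ge\psi(\kappa)\ge cn(\kappa'-B\rho^2)$. Hence $\kappa'\lesssim R\phi$. Since $1\le W\le2$ on $[1,\infty]$ and $W\le\rho/\phi$ everywhere,
\[
W(\kappa)\ge\frac{W(\kappa')}2\gtrsim\frac\rho{R\phi}\ge\frac{W(\kappa_*)}R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
(a) The statistic $\sum_{i:\,\lambda_i\le A\phi}(u_i^\top y)^2$ is chi-squared with $1\le N\lesssim n\phi^{d/2}$ degrees of freedom. Its noncentrality is zero under $H_0$ and at least $\eta^2/2$ under $H_1$. By Chebyshev's inequality it succeeds when $\eta^2=\omega(\sqrt N)$.

(b) Along a subsequence on which $k$ is bounded we have $\eta\to0$, and even a single alternative cannot be detected. So assume that $k\to\infty$. Give the blocks $B$ independent uniform signs $\epsilon_B$ and put $\beta=2\eta n^{-1/2}\sum_B\epsilon_B\one_B$. Let $C$ be the union of the positive blocks. Since $\operatorname{Var}|C|\le n^2/(4k)$, we have $n/4\le|C|\le3n/4$ with probability at least $1-4/k$. On that event $\|\tilde\one_C\|^2\ge3n/16$, so $C\in\Ccal(\rho)$ and $\beta$ belongs to $H_1$. The likelihood ratio of the mixture with respect to $\PP_0$ has second moment
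\[
\prod_B\cosh(4\eta^2|B|/n)\le\exp(8\eta^4/k)\to1.
\]
So the total variation distance between the mixture and $\PP_0$ tends to zero.
\end{proof}

\subsection{Proofs in Section 4}

We use Thomson's principle: on an unweighted graph, if $x^\top\one=0$, then $x^\top L^+x$ is the least sum of squared edge values of a flow with divergence $x$. We also use two simple facts. When $\phi=\rho$, the first part of (F) holds with $A=2$ by Markov's inequality. And the trivial partition always gives $k=1$ in Proposition~\ref{prop:minimax}(b), so we only need to construct partitions when $n\phi^{d/2}$ exceeds a large constant.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The root has depth $0$. The depth of an edge $e$ is that of its lower endpoint, and $T_e$ is the subtree below $e$. A subtree rooted at depth $i$ has between $n2^{-i-1}$ and $n2^{-i}$ vertices. Put $k=n\rho$.

\emph{Condition (W).} For $1\le i\le\ell$, the indicators of the $2^i$ subtrees at depth $i$ have disjoint, nonadjacent supports and Rayleigh quotients at most $2^{i+1}/n$. So $\lambda_{2^i}\le2^{i+1}/n$. Also $\lambda_n\le6$. For the reverse bound, let $0\le i<\ell$ and delete all edges of depth at most $i$. This leaves $2^{i+1}-1$ components, each a single vertex or a subtree at depth $i$. A balanced binary tree on $N\ge3$ vertices has second Laplacian eigenvalue of order $1/N$ \citep{MNS00}. Deleting edges cannot increase eigenvalues, so $\lambda_{2^{i+1}}\gtrsim2^i/n$. This proves (W) with $d=2$.

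\emph{Condition (F).} Let $j\ge1$ be the largest integer with $3\cdot2^j\le k$. Call $C$ a \emph{selection} if it is the union of one subtree from each of the $2^{j-1}$ sibling pairs at depth $j$. A selection has $n/4\le|C|\le n/2$ and $|\partial C|=2^{j-1}$, so it belongs to $\Ccal(\rho)$.

The flow with divergence $\tilde\one_C$ carries $\one_{T_e}^\top\tilde\one_C$ through $e$. At depth $i\ge j$ this is at most $n2^{-i}$ in absolute value. At depth $i<j$ it is the same for all $2^i$ edges, and these values sum to $(2^i-1)|C|/n$, so each lies in $[0,1]$. Hence $x_C^\top L^+x_C\lesssim(2^j+n^22^{-j})/n\lesssim1/\rho$. So (F) holds with $\phi=\rho$, and Theorem~\ref{thm:dim} gives $\rs$.

Deleting the edges of depth at most $i$, where $i$ is the largest integer with $2^{i+1}\le3k/16$, gives a partition into blocks of size $O(n/k)$. Proposition~\ref{prop:minimax} now gives $\ro$.

\emph{Two estimates for the GLR statistic.} Write $f(y)=\sqrt{\hat g}=\max_C|x_C^\top y|$. Here and below, maxima are over $C\in\Ccal(\rho)$ with $|C|\le n/2$. Such sets satisfy
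\[
\|\tilde\one_C\|^2\ge|C|/2,\qquad|\partial C|\le\rho\|\tilde\one_C\|^2\le k.
\]
Fix a constant $B\ge1$. We divide $V$ into $N\le2Bk$ connected blocks, each of size at least $n/(2N)$. If $Bk>2^\ell$, the blocks are the single vertices. Otherwise let $J=\lceil\log_2Bk\rceil$ and $N=2^J$. Start from the subtrees at depth $J$, and assign each higher vertex to the block of its leftmost descendant at depth $J$. Let $P$ be the orthogonal projection that averages over blocks, and let $\xi\sim N(0,I_n)$. We claim that, for $\theta\in(0,1/2)$ and with absolute constants,
\begin{equation}\label{eq:two}
\EE\max_C|x_C^\top(I-P)\xi|\lesssim B^{-1/4}\sqrt k,\qquad
\EE\max_{|C|\le\theta n}|x_C^\top P\xi|\lesssim\theta^{1/4}\sqrt{Bk}.
\end{equation}

The first bound is trivial if $P=I$. Otherwise let $Z_e=\one_{T_e}^\top(I-P)\xi$, with variance $v_e$. If $e$ joins two blocks, then $v_e=0$. If not, $T_e$ splits exactly one block, and $v_e$ is at most the size of either part. At depth $i>J$ this gives $v_e\le n2^{-i}$. At depth at most $J$ it gives $v_e\le t$, where $t$ is the number of vertices of the block above $e$. At most $2^{J+1-t}$ such edges have a given $t$, since the path from the root through $e$ ends with $t$ left steps. Thus $\sum_ev_e^2\lesssim n^2/N+N\lesssim n^2/N$.

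Up to an additive constant, $\one_C$ is a signed sum of the vectors $\one_{T_e}$ with $e\in\partial C$. By H\"older's inequality,
\[
|x_C^\top(I-P)\xi|\le\frac{|\partial C|^{3/4}\|Z\|_4}{(|\partial C|/\rho)^{1/2}}\le k^{1/4}\rho^{1/2}\|Z\|_4.
\]
Since $\EE\|Z\|_4^4=3\sum_ev_e^2$ and $N\ge Bk$, the first bound in \eqref{eq:two} follows.

For the second, let $\zeta=(P-\one\one^\top/n)\xi$. Its coordinates have variance at most $2N/n$, so $\EE\|\zeta\|_4^4\le12N^2/n$. It remains to note that $|x_C^\top P\xi|=|\one_C^\top\zeta|/\|\tilde\one_C\|\le\sqrt2\,|C|^{1/4}\|\zeta\|_4$.

\emph{The GLR statistic succeeds if $\eta=\omega(\sqrt k)$.} Taking $B=1$ in \eqref{eq:two} and using $\EE\|P\xi\|\le\sqrt N$, we get $\EE f(\xi)\lesssim\sqrt k$. Under $H_1$ with true cut $C$, we have $f(\beta+\xi)\ge\eta-|x_C^\top\xi|$. So thresholding $f$ at $\eta/2$ succeeds.

\emph{The GLR statistic fails if $\eta=o(\sqrt k)$.} As in Proposition~\ref{prop:minimax}, we may assume that $k\to\infty$. Let $C$ be the selection that takes the subtree with the larger sum of $\xi$ from each pair, and let $C'$ be the opposite selection. Then
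\[
2f(\xi)\ge(x_C-x_{C'})^\top\xi\ge2^{-j/2}\sum_{a=1}^{2^{j-1}}|G_a|
\]
for independent standard normal variables $G_a$. Hence $f(\xi)\ge4c\sqrt k$ with probability tending to one, for an absolute constant $c>0$. Choose $B$ large and then $\theta$ small. By \eqref{eq:two} and Markov's inequality, for large $n$ there is an event $\mathcal E$ of probability at least $1/2$ on which $f(\xi)\ge4c\sqrt k$ and both maxima in \eqref{eq:two} are at most $c\sqrt k$.

Let $T$ be a subtree at depth $j-1$. Its sparsity is at most $2/|T|\le\rho$, and $|T|\lesssim n/k$. Take $\beta=\eta x_T$. For $|C|>\theta n$,
\[
|x_C^\top\beta|\le2\eta\sqrt{|T|/|C|}\le\epsilon_n:=2\eta\sqrt{|T|/(\theta n)}\to0.
\]
For $|C|\le\theta n$ and large $n$, we have $|x_C^\top(\beta+\xi)|\le3c\sqrt k$ on $\mathcal E$. Therefore $f(\beta+\xi)\le f(\xi)+\epsilon_n$ on $\mathcal E$.

We now show that an undetectable inflation of the noise has at least the same effect. On $\mathcal E$, the vector $x=\pm x_C$ with $x^\top\xi=f(\xi)$ satisfies $x^\top P\xi\ge3c\sqrt k$. With $\delta=\epsilon_n/(3c\sqrt k)$, this gives
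\[
f(\beta+\xi)\le f(\xi)+\epsilon_n\le f(\xi+\delta P\xi)\qquad\text{on }\mathcal E.
\]
The Kullback--Leibler divergence of the law of $\xi+\delta P\xi$ from that of $\xi$ is at most $N\delta^2\to0$. By Pinsker's inequality, uniformly in $\tau$,
\[
\PP\{f(\beta+\xi)>\tau\}\le\PP\{f(\xi)>\tau\}+\tfrac12+o(1).
\]
So the two error probabilities sum to at least $1/2-o(1)$ for every threshold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
The eigenvalues are $\lambda(\vartheta)=4\sum_{a=1}^d\sin^2(\vartheta_a/2)\asymp\|\vartheta\|^2$, for $\vartheta\in(2\pi/p)\mathbb Z^d\cap(-\pi,\pi]^d$. Counting these points in balls gives (W). We verify (F) with $\phi=\rho^2$.

For the first part we use the classical bound on translates of a set of small perimeter. Shifting $\one_C$ by $j$ steps in direction $a$ changes at most $j$ times as many entries as there are boundary edges in that direction. Sum over directions and apply Parseval's identity. For $C\in\Ccal(\rho)$, the unitary Fourier transform of $x_C$ then satisfies
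\[
\sum_\vartheta|\hat x_C(\vartheta)|^2\sum_{a=1}^d2(1-\cos j\vartheta_a)\le j\rho.
\]
Average over $j=0,\dots,q-1$, where $q=\lceil1/\rho\rceil$. The right side becomes at most $1/2$. If $\lambda(\vartheta)>16d\rho^2$, then $|\sin(\vartheta_a/2)|>2/q$ for some $a$. For that $a$, the average of $\cos j\vartheta_a$ is at most $1/(q|\sin(\vartheta_a/2)|)\le1/2$. So these frequencies carry at most half of the energy of $x_C$.

For the second part we use stripes. Let $l=\lceil4/\rho\rceil\le p/2$ and $h=\lfloor p/(2l)\rfloor$, so that $2l\le p/h<4l$. Let $S\subset\mathbb Z/p\mathbb Z$ be the union of the $h$ arcs of length $l$ that start at the points $\lfloor jp/h\rfloor$, $0\le j<h$. Its density is $\theta=hl/p\in(1/4,1/2]$. The set $C=\{v:v_1\in S\}$ has sparsity
\[
\frac{2h}{p\theta(1-\theta)}=\frac2{l(1-\theta)}\le\frac4l\le\rho.
\]
The partial sums $\sum_{0\le v<t}(\one_S(v)-\theta)$ lie in $[0,1]$ when $t$ is the start of an arc, so they are $O(l)$ for all $t$. They define a flow in the first coordinate direction with divergence $\tilde\one_C$. Since $\|\tilde\one_C\|^2\ge3n/16$, we get $x_C^\top L^+x_C\lesssim l^2\lesssim\rho^{-2}$.

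Theorem~\ref{thm:dim} now gives $\rs$. Indeed $n^{-2/d}\le\rho^2$, so for $d=1,2,3$ we have $\nu\asymp\rho$, $\rho/\log(2/\rho)$ and $\rho^2$ respectively, and $\nu\gtrsim\phi$ in each case.

For $\ro$, cut each coordinate cycle into $b=\lfloor3\rho p/(16d)\rfloor$ arcs of length at most $2p/b$. The resulting boxes have at most $n(2/b)^d$ vertices each, and at most $dbp^{d-1}\le3\rho n/16$ edges join different boxes. Proposition~\ref{prop:minimax} applies with $k\asymp n\rho^d=n\phi^{d/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kron}]
The Laplacian is $\sum_{j=1}^\ell p^{j-\ell}L_j$, where $L_j$ is the Laplacian of $H$ acting on coordinate $j$. Consider the functions of the first $j$ coordinates that have mean zero in coordinate $j$. They form an invariant subspace of dimension $p^j-p^{j-1}$, on which all eigenvalues are of order $p^j/n$. These subspaces are orthogonal and span the complement of $\one$, so $\lambda_i\asymp i/n$. Since $H$ has at least $p-1$ edges,
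\[
\tr L\ge2n(1-1/p)\sum_{j=1}^\ell p^{j-\ell}=2(n-1).
\]
Thus (W) holds with $d=2$.

Let $j\ge1$ be the largest integer with $p^{j+1}\le n\rho$, and let $C=\{v:v_j=1\}$. The Laplacian eigenvalues of $H$ are at most $p$, so $x_C^\top Lx_C\le p^{j+1}/n\le\rho$. The vector $x_C$ lies in the $j$th subspace, so $x_C^\top L^+x_C\lesssim n/p^j\lesssim1/\rho$. Hence (F) holds with $\phi=\rho$, and Theorem~\ref{thm:dim} gives $\rs$.

Finally, partition $V$ according to the first $i$ coordinates. The blocks have size $n/p^i$, and the edges between them have total weight $O(p^i)$. Taking $p^i$ of order $n\rho$ with a small enough constant, Proposition~\ref{prop:minimax} gives $\ro$.
\end{proof}

\end{document}
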